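\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{\textbf{The global minimum of nonconvex low-rank matrix recovery under complete perturbation: closed form and polynomial-time approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
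\maketitle

\begin{quote}
{\bf Abstract.}~~This paper determines the global minimizers of completely perturbed Schatten $p$-minimization ($0<p<1$) when the measurement map, its perturbation and the noise are Gaussian. An $n\times n$ matrix of rank $r$ is observed through $cn$ measurements, where $n\to\infty$ and then $c/r\to\infty$. We obtain closed formulas for the optimal value, the reconstruction error and the singular values of the error. We also show that the global minimum is reached in polynomial time up to a factor $1+o(1)$, although the problem is NP-hard in the worst case. The results cover every $p$ when the tolerance in the constraint is zero or small, and every tolerance below the noise level when $p\geq 8/9$. With zero tolerance, the noise amplification factor increases from $0$ to $\frac4{27}(2+\sqrt3)^{\sqrt3}$ as $p$ decreases from $1$ to $0$. The proof also gives, for every fixed $k$, the sharp norm threshold for approximately solving random linear equations by a matrix of rank $k$.
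\end{quote}

\section{Introduction}

Low-rank matrix recovery asks for a matrix $X\in\R^{n\times n}$ of rank at most $r$, given the observation
\begin{align}\label{model}
\hat y=\cA(X)+z,
\end{align}
where $\cA:\R^{n\times n}\to\R^M$ is linear and $z$ is noise \cite{RFP}. In the completely perturbed model, introduced for vectors by Herman and Strohmer \cite{HS}, the decoder knows only $\hat\cA=\cA+\mathcal E$. Following the work of Ince and Nacaroglu \cite{IN} on vectors, Huang, Wang, Zhang and Wang \cite{HWZW} proposed the decoder
\begin{align}\label{P}
\min_{Z\in\R^{n\times n}}\|Z\|_p^p\quad\mbox{s.t.}\quad\|\hat\cA(Z)-\hat y\|_2\leq\epsilon',
\end{align}
where $\|Z\|_p^p=\sum_js_j(Z)^p$ and $s_1(Z)\geq s_2(Z)\geq\cdots$ are the singular values. They bound the error of a global minimizer under a restricted isometry condition, provided that the tolerance $\epsilon'$ is at least the total noise.

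Their experiments concern a different situation. There $\cA$, $\mathcal E$ and $z$ are Gaussian, and the stopping rule asks for a residual below $10^{-8}$, far under the total noise. The true matrix is then infeasible, and a minimizer has to fit part of the perturbation. This raises two questions. What is the global minimizer, and how does it depend on $p$? And can it be approached efficiently, given that \eqref{P} is NP-hard in general \cite{GJY}?

For convex decoders, the first question is answered by Gordon's inequality \cite{Gordon} and its converse for convex problems \cite{TOH}. For example, Zhou, Dai, Koehler and Srebro \cite{ZDKS} proved that nuclear norm interpolation is consistent when the aspect ratio of the matrix tends to zero. Without convexity, Gordon's inequality gives only one side, and in our problem that side is not tight. The analysis of global $l_p$ minimizers in \cite{ZMWWL} relies on the nonrigorous replica method.

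The closest rigorous work comes from spin glass theory. Montanari and Subag \cite{MS} studied random polynomial equations on a sphere, for which replica predictions were made by Urbani \cite{Urbani}. They computed the residual reached by the Hessian descent of \cite{Subag}, and they gave upper and lower bounds on the satisfiability threshold which do not match in general. Variational formulas for the free energy of the spherical perceptron were obtained recently in \cite{OAI,CM}. These works do not treat matrices, where there are two coupled frames of singular vectors and where the rank and the singular values are themselves unknown.

This paper makes three contributions. First, we solve \eqref{P} asymptotically in closed form. A global minimizer is a rescaled copy of $X$ plus a matrix with an explicit number of singular values, all asymptotically equal and of explicit size. Second, we give a polynomial-time algorithm whose output has asymptotically the same objective value and the same error. Third, for every fixed rank, we find the sharp threshold for fitting random equations and show that it coincides with the algorithmic threshold.

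Our algorithm adapts the Hessian descent of \cite{Subag,MS}. Our lower bound uses Mourrat's method of maximizing over hierarchical external fields \cite{M1,M2}, which is applied to perceptrons in \cite{CM}, together with Panchenko's synchronization theorem \cite{P1,P2}. It leads to a functional of Crisanti--Sommers type \cite{CS}. The main new steps are an explicit solution for which the two bounds meet, and a comparison with a Beta distribution which handles all ranks and spectra at once.

Section 2 states the results and Section 3 proves them. Section 4 summarizes the algorithm and evaluates the formulas. Section 5 concludes.

\section{Notation and main results}

Let $M=\lfloor cn\rfloor$. The entries of $\cA$, $\mathcal E$ and $z$ are independent centered Gaussian variables with variances $1/M$, $\epsilon^2/M$ and $\epsilon_z^2/M$, respectively. The matrix $X$ is deterministic, with $\rank(X)\le r$ and $r\geq1$. Put
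\[
X^\circ=\frac{X}{1+\epsilon^2},\qquad
\sigma^2=\epsilon^2\|X^\circ\|_F^2+\frac{\epsilon_z^2}{1+\epsilon^2},\qquad
\tau=\frac{\epsilon'}{\sigma\sqrt{1+\epsilon^2}},
\]
and assume $\sigma>0$. Gaussian regression of $\cA$ on $\hat\cA$ shows that
\[
\cG=\frac{\hat\cA}{\sqrt{1+\epsilon^2}}\qquad\mbox{and}\qquad g=\frac{\hat y-\hat\cA(X^\circ)}{\sigma\sqrt{1+\epsilon^2}}
\]
are independent and have independent $\mathcal N(0,1/M)$ entries. Moreover,
\begin{align}\label{feas}
X^\circ+\sigma H\ \mbox{is feasible for \eqref{P}}\quad\Longleftrightarrow\quad\|g-\cG(H)\|_2\leq\tau .
\end{align}
Thus $\tau$ is the ratio of the tolerance to the noise level.

We write w.h.p.\ for ``with probability tending to one as $n\to\infty$''. In this limit $X$, $\epsilon$ and $\epsilon_z$ may vary with $n$, while $p,\tau,r,c$ are fixed. We denote the optimal value of \eqref{P} by $\OPT$, the nuclear norm by $\|\cdot\|_*$, and a best rank-$r$ approximation of $Z$ by $Z_{[r]}$.

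Call $(\alpha,w)$ \emph{admissible} if $\alpha>0$, $0<w\leq1$ and $\alpha w(1+w)<4$. For $0\le t\le w$ define
\begin{gather*}
A(t)=1-\frac{\alpha t^2}2,\quad B(t)=1-\frac{\alpha t(1+t)}4,\quad N(t)=1-\frac{\alpha t^3}2,\quad D(t)=1-\frac{\alpha t^2(3-t)}4,\\
E(t)=\exp\int_0^t\frac{3\alpha s(1-s)}{2D(s)}\,ds,\qquad
\psi(t)=\frac{\alpha t^2}4E(t),\qquad \rho(t)=(1-t)^2A(t)E(t).
\end{gather*}
Finally, let
\[
\psi_*=\psi(w),\qquad J=\int_0^w\frac{N(t)}{D(t)^2}\,dt,\qquad\gamma=\frac{wB(w)}{D(w)J}.
\]

\begin{definition}
An admissible pair $(\alpha,w)$ \emph{generates} the pair $(p,\tau)$ given by
\[
\frac p{2-p}=\gamma,\qquad\tau^2=\rho(w).
\]
Both pairs are called \emph{regular} if $tD(t)/N(t)$ is nondecreasing on $[0,w]$.
\end{definition}

\begin{proposition}\label{prop}
Every admissible pair with $\alpha\le2$ is regular. For each $p\in(0,1)$, the pair $(p,\tau)$ is regular for $\tau=0$ and for all sufficiently small $\tau>0$. If $8/9\leq p<1$, it is regular for all $\tau\in[0,1)$.
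\end{proposition}

\begin{theorem}\label{main}
Let $(p,\tau)$ be generated by a regular pair $(\alpha,w)$, and let $\eta>0$. There are $\delta>0$ and $c_0$, depending only on $\alpha,w,\eta$, with the following property. Suppose that $c\geq c_0r$, and put
\[
k=\lceil c/\alpha\rceil,\qquad K=k^{1-p/2}\psi_*^{p/2}.
\]
Then the following statements hold w.h.p.

\noindent{\rm(i)} The optimal value satisfies $\big|\OPT-\|X^\circ\|_p^p-\sigma^pK\big|\leq\eta\,\sigma^pK$.

\noindent{\rm(ii)} Every feasible $X^*$ with $\|X^*\|_p^p\leq\OPT+\delta\sigma^pK$, and in particular every global minimizer, satisfies
\begin{gather}
\sum_j\Big(\frac{s_j(X^*-X^\circ)}{\sigma}-\sqrt{\frac{\psi_*}k}\,\mathbf 1_{\{j\leq k\}}\Big)^2\leq\eta^2,\label{spec}\\
1-\eta\leq\frac{\|X^*-X\|_F^2}{\psi_*\sigma^2+\epsilon^4\|X^\circ\|_F^2}\leq1+\eta.\label{err}
\end{gather}
{\rm(iii)} Given the data and $r,\epsilon,\sigma$, a randomized algorithm returns a feasible matrix which has objective value at most $\OPT+\eta\sigma^pK$ and satisfies \eqref{spec} and \eqref{err}. It uses one nuclear norm minimization and a number, independent of $n$, of spectral decompositions and other linear algebra operations of size polynomial in $n$.
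\end{theorem}

The next theorem needs no second limit. It holds for every fixed rank, including rank one.

\begin{theorem}\label{sat}
Let $(\alpha,w)$ be regular, $\tau=\sqrt{\rho(w)}$, $k\geq1$ and $c=\alpha k$. For each $\eta>0$ there is $\delta>0$ such that w.h.p.

\noindent{\rm(i)} every $H$ with $\rank(H)\leq k$ and $\|H\|_F^2\leq\psi_*-\eta$ has $\|g-\cG(H)\|_2\geq\tau+\delta$;

\noindent{\rm(ii)} a randomized polynomial-time algorithm finds $H$ of rank $k$ with $\|H\|_F^2=\psi_*$ and $\|g-\cG(H)\|_2\leq\tau+\eta$.
\end{theorem}

\begin{remark}
The case $\tau=0$ corresponds to $w=1$. Then $\alpha\in(0,2)$ and $\psi_*$ are determined by
\begin{align}\label{closed}
\frac{2-p}p=\int_0^1\frac{1-\frac\alpha2t^3}{\big(1-\frac{3\alpha}4t^2+\frac\alpha4t^3\big)^2}\,dt,\qquad
\psi_*=\frac\alpha4\exp\int_0^1\frac{6\alpha t(1-t)}{4-3\alpha t^2+\alpha t^3}\,dt .
\end{align}
Both right-hand sides increase with $\alpha$, so $\psi_*$ decreases with $p$. We have $\psi_*\sim2(1-p)$ as $p\to1$, and
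\[
\lim_{p\to0}\psi_*=\frac12\exp\int_0^1\frac{6t\,dt}{2+2t-t^2}=\frac4{27}(2+\sqrt3)^{\sqrt3}.
\]
With $w=1$, Theorem \ref{sat} covers every $\alpha<2$, that is, every number of equations up to the dimension of the rank-$k$ matrices. Gordon's inequality gives only $\psi_*\geq\alpha/(4-\alpha)$.
\end{remark}

\begin{remark}
Let $z=0$. By \eqref{err}, the error of \eqref{P} is close to $\sqrt{\psi_*\epsilon^2+\epsilon^4}\,\|X^\circ\|_F$. Lemma \ref{nuc} below bounds the error of nuclear norm minimization by $(\eta\epsilon+\epsilon^2)\|X^\circ\|_F$. So when measurements are plentiful, the nonconvex decoder is the more sensitive of the two. This does not contradict the experiments of \cite{HWZW}, whose basic setting has $c/r<4$.

The excess error can be removed by truncation. Indeed, $\|X^*_{[r]}-X^\circ\|_F\leq2\|(X^*-X^\circ)_{[2r]}\|_F$, and by \eqref{spec} this is at most $2\sigma(\eta+\sqrt{2r\psi_*/k})$.
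\end{remark}

\section{Proofs of the main results}

Throughout, $C$ denotes constants independent of $n$, and $\cV=\{U\in\R^{n\times k}:U^\top U=I\}$. We first collect three preliminary lemmas. We then construct good feasible points, and finally prove that there are no better ones.

\begin{lemma}[\cite{YS,Foucart}]\label{mirsky}
For $0<p\leq1$ we have $\sum_j|s_j(Y)^p-s_j(Z)^p|\leq\|Y-Z\|_p^p$. Hence $\|\cdot\|_p^p$ is subadditive, and if $\rank(Y)\leq r$, then
\begin{align}\label{cone}
\|Y+H\|_p^p\geq\|Y\|_p^p+\|H\|_p^p-2r^{1-p/2}\|H\|_F^p .
\end{align}
\end{lemma}

\begin{lemma}\label{gordon}
The following statements hold w.h.p.

\noindent{\rm(a)} For all $H\in\R^{n\times n}$ and $t\in\R$,
\[
\Big|\,\|tg-\cG(H)\|_2-\sqrt{t^2+\|H\|_F^2}\,\Big|\leq\frac{2\|H\|_*}{\sqrt c}+o(1)\sqrt{t^2+\|H\|_F^2}.
\]
{\rm(b)} Every $y\in\R^M$ equals $\cG(H)$ for some $H$ supported on the first $\lceil4c\rceil$ rows with $\|H\|_F\leq2\|y\|_2$.
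\end{lemma}

\begin{proof}
The set of unit vectors $(t,H)$ with $\|H\|_*\leq b$ has Gaussian width at most $2b\sqrt n+1$. By Gordon's theorem \cite{Gordon} and Gaussian concentration, on this set $\|tg-\cG(H)\|_2$ is within $(2b\sqrt n+2+n^{1/4})/\sqrt M$ of $1$, except with probability $2e^{-\sqrt n/2}$. A union bound over $b\in n^{-1}\mathbb N$, $b\le\sqrt n+1$, gives (a). The restriction of $\cG$ in (b) is a Gaussian matrix with $M$ rows and at least $4M$ columns. Its smallest singular value is at least $1-o(1)$ w.h.p.
\end{proof}

For $a,b\geq0$ define
\begin{align}\label{Lambda}
\Lambda(a,b)=\inf_{m>0}\Big\{\frac1m+b^2m-\frac a{1+2am/\alpha}\Big\}.
\end{align}
This function is nondecreasing in $b$, and $-a\le\Lambda(a,b)\le2b$.

\begin{lemma}\label{calc}
Let $(\alpha,w)$ be admissible. On $[0,w]$ we have $0<B\leq A$ and $0<D\leq N$. Also
\begin{align}\label{gamma}
\gamma=1-\frac\alpha{2J}\int_0^w\frac{tN}{D^2}\,dt\in(0,1).
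\end{align}
{\rm(a)} The relation $\varrho(\sqrt{\psi(t)})=\rho(t)$ defines a smooth decreasing function on $[0,\sqrt{\psi_*}]$, with $\varrho(0)=1$ and
\[
\varrho'(a)=-2\Lambda\big(a,\sqrt{\varrho(a)/\alpha}\big)\qquad(0\leq a<\sqrt{\psi_*}).
\]
{\rm(b)} Regard $t$ as a function of $q=\sqrt{\psi(t)/\psi_*}\in[0,1]$, and put
\[
f(q)=\frac{qD(t)}t,\qquad G(q)=\frac\alpha2E(t)D(t),\qquad x(q)=\frac{3\alpha\,tD(t)}{4N(t)},\qquad\nu=(1-w)G(1).
\]
Then $f'=-x$, $G'=-2\psi_*qx$, $G(0)=2/\alpha$ and $G(1)=\nu+2\psi_*f(1)$. Moreover,
\[
\int_0^1\frac{dq}f=J,\qquad\int_0^1\frac{2\psi_*q\,dq}G=\frac2\alpha(1-\gamma)J,\qquad\int_0^1\frac{dq}{f^2}=\frac{A(w)}{f(1)^2}.
\]
Finally, $\frac2\alpha(1-\gamma J)$ equals $\rho(w)/\nu$ if $w<1$, and equals $0$ if $w=1$.
\end{lemma}

\begin{proof}
The inequalities follow from admissibility and the identities $D=tB+(1-t)A$ and $N-D=\frac34\alpha t^2(1-t)$. Differentiation in $t$ gives
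\begin{gather*}
(\log q)'=\frac N{tD},\qquad(\log f)'=-\frac{3\alpha t}{4D},\qquad(\log G)'=-\frac{3\alpha t^2}{4D},\\
\Big(\frac{tB}D\Big)'=\Big(1-\frac{\alpha t}2\Big)\frac N{D^2},\qquad\rho'=-\frac{2(1-t)EBN}D .
\end{gather*}
The fourth identity proves \eqref{gamma}.

For (a), let $0<t<w$, $a=\sqrt{\psi(t)}$ and $b^2=\rho(t)/\alpha$. The identities above give $\varrho'(a)=-8a(1-t)B/(\alpha t)$. The derivative of the expression in \eqref{Lambda}, multiplied by $m^2$, is increasing in $m$. At $m=\alpha t/(2a(1-t))$ we have $b^2m^2=A$ and $am/(1+2am/\alpha)=\alpha t/2$, so the derivative vanishes there. Hence $\Lambda(a,b)=(1+A)/m-a(1-t)=4a(1-t)B/(\alpha t)$. At $a=0$, both sides of the differential equation equal $-4/\sqrt\alpha$.

For (b), note that $tG=2\psi_*qf$ and $dq/f=N\,dt/D^2$. These give all the claims except the third integral and the last sentence. The identity $A(N+\frac32\alpha t^2)-\alpha t^2D=N$ shows that $qA/f^2$ is a primitive of $f^{-2}$ in the variable $q$. The last sentence follows from $1-\gamma J=(1-w)A(w)/D(w)$.
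\end{proof}

We now construct feasible points. Fix $k$ and $c=\alpha k$. For $U,V\in\cV$, let $\mathcal T$ be the space of pairs $\xi=(\xi_1,\xi_2)$ of $n\times k$ matrices with $U^\top\xi_1=V^\top\xi_2=0$. For a unit vector $e\in\R^M$, consider the quadratic form on $\mathcal T$ given by
\[
\mathcal Q(\xi)=2b\sqrt c\,\langle e,\cG(\xi_1\xi_2^\top)\rangle-a\|\cG(\xi_1V^\top+U\xi_2^\top)\|_2^2 .
\]

\begin{lemma}\label{dir}
Fix $a,b\geq0$ and $\theta>0$. W.h.p., simultaneously for all $U,V,e$, there is $\xi\in\mathcal T\cap(\cV\times\cV)$ with $\mathcal Q(\xi)\geq2k(\Lambda(a,b)-2\theta)$. It can be sampled, with success probability $1-o(1)$, from a spectral decomposition of $\mathcal Q$.
\end{lemma}

\begin{proof}
First fix $U,V,e$, and let $T$ be the symmetric operator on $\mathcal T$ representing $\mathcal Q$. The two terms of $\mathcal Q$ evaluate $\cG$ on orthogonal subspaces, so they are independent. The first is represented by
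\[
b\sqrt{c/M}\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}\otimes I_k,
\]
where $W$ is standard Gaussian of order $n-k$. The second is $-a$ times a Wishart matrix, with dimension ratio $2k(n-k)/M\to2/\alpha$.

By asymptotic freeness of orthogonally invariant matrices \cite{CSn}, the spectral distribution of $T$ tends to the law $\mu$ with $R$-transform $b^2m-a/(1+2am/\alpha)$. At a real point $z$ above the support of $\mu$, the Cauchy transform $m$ is positive, and the expression in \eqref{Lambda} equals $z$ by analytic continuation from infinity. So the top of the support is at least $\Lambda=\Lambda(a,b)$. With $\phi(z)=\min\{1,(z-\Lambda+\theta)_+\}$, it follows that $\kappa=\int\phi\,d\mu>0$.

Let $\zeta=(\zeta_1,\zeta_2)\sim\mathcal N(0,\phi(T))$ and $C_i=n^{-1}\E_\zeta\,\zeta_i^\top\zeta_i$. We claim that, in probability,
\begin{align}\label{iso}
\sup_{U,V,e}\|C_i-\kappa I\|\to0\qquad(i=1,2).
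\end{align}
By Lemma \ref{gordon}(a), w.h.p.\ the Wishart part has bounded norm for all $U,V$. We may therefore cap its eigenvalues at a large constant.

The law of $T$ is invariant under $\xi\mapsto(\xi_1O,\xi_2O)$ for orthogonal $O$. After identifying $U^\perp$ with $V^\perp$, it is also invariant under exchanging $\xi_1$ and $\xi_2$. Thus $\E C_1=\E C_2$ is a multiple of $I$, and it tends to $\kappa I$.

A Lipschitz scalar function acts on symmetric matrices as a Lipschitz map for the Frobenius norm. Hence, after capping, $\phi(T)$ is an $O(n^{-1/2})$-Lipschitz function of the standard Gaussian entries of $\sqrt M\cG$, and each entry of $C_i$ is $O(1/n)$-Lipschitz. A deviation of size $n^{-1/4}$ therefore has probability at most $2\exp(-n^{3/2}/C)$. A $1/n$-net of the triples $(U,V,e)$ has $\exp(O(n\log n))$ points. On the event of Lemma \ref{gordon}(a), $C_i$ is $O(1)$-Lipschitz in $(U,V,e)$. A union bound proves \eqref{iso}.

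Since $0\preceq\phi(T)\preceq I$, the entries of $n^{-1}\zeta_i^\top\zeta_i$ have conditional variance $O(1/n)$. So with probability $1-o(1)$, the matrices $\xi_i=\zeta_i(\zeta_i^\top\zeta_i)^{-1/2}\in\cV$ are within $o(1)$ of $\zeta_i/\sqrt{\kappa n}$. They form a pair in $\mathcal T$. Finally, $\mathcal Q(\zeta)\geq(\Lambda-\theta)\|\zeta\|_F^2$ by the choice of $\phi$, and $\|T\|=O(1)$.
\end{proof}

\begin{lemma}\label{descent}
Let $(\alpha,w)$ be admissible, $\tau=\sqrt{\rho(w)}$ and $\delta>0$.

\noindent{\rm(a)} Let $c=\alpha k$. W.h.p., for every $y$ with $\|y\|_2\leq1$, one can compute $H$ of rank $k$ with $\|H\|_F^2=\psi_*$ and $\|y-\cG(H)\|_2\leq\tau+\delta$.

\noindent{\rm(b)} Let $p\in(0,1]$ be arbitrary. There is $\delta_1>0$ such that the following holds w.h.p.\ for every sufficiently large fixed $c$, with $k=\lceil c/\alpha\rceil$. For every $y$ with $\|y\|_2\leq1+\delta_1$, one can compute $H$ with
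\[
\|y-\cG(H)\|_2\leq\tau,\qquad\|H\|_p^p\leq(1+\delta)k^{1-p/2}\psi_*^{p/2}.
\]
Both computations take a number of steps independent of $n$ and succeed with probability $1-o(1)$.
\end{lemma}

\begin{proof}
(a) Choose a small $\theta$ such that $\sqrt{\psi_*}/\theta$ is an integer, and put $a_i=i\theta$. Constants in this part do not depend on $\theta$. Starting from any $U_0,V_0\in\cV$, we construct $H_i=a_iU_iV_i^\top/\sqrt k$. Put $y_i=y-\cG(H_i)$. Then $\|y_i\|_2\leq C$ by Lemma \ref{gordon}(a).

Let $b_i$ be the smallest multiple of $\theta$ which is at least $\|y_i\|_2/\sqrt\alpha$. Only finitely many pairs $(a_i,b_i)$ can occur, so w.h.p.\ Lemma \ref{dir} holds for all of them. Apply it at $U_i,V_i$ and $e=y_i/\|y_i\|_2$, with $e$ arbitrary if $y_i=0$. Choose the sign of $\xi$ so that $\langle y_i,\cG(\xi_1V_i^\top+U_i\xi_2^\top)\rangle\geq0$, and set
\begin{align}\label{step}
U_{i+1}=\frac{\sqrt{a_i}\,U_i+\sqrt\theta\,\xi_1}{\sqrt{a_{i+1}}},\qquad V_{i+1}=\frac{\sqrt{a_i}\,V_i+\sqrt\theta\,\xi_2}{\sqrt{a_{i+1}}}.
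\end{align}
These matrices lie in $\cV$, and
\[
H_{i+1}-H_i=\sqrt{a_i\theta/k}\,(\xi_1V_i^\top+U_i\xi_2^\top)+\theta\,\xi_1\xi_2^\top/\sqrt k .
\]
Expanding the square gives
\[
\|y_{i+1}\|_2^2\leq\|y_i\|_2^2-\frac\theta k\mathcal Q(\xi)+C\theta^{3/2}\leq\|y_i\|_2^2-2\theta\Lambda(a_i,b_i)+C\theta^{3/2}.
\]
Let $d_i=\|y_i\|_2^2-\varrho(a_i)$, so that $d_0\leq0$. If $d_i<0$, then $d_{i+1}\leq C\theta$. If $d_i\geq0$, then Lemma \ref{calc}(a) and the monotonicity of $\Lambda$ give $d_{i+1}\leq d_i+C\theta^{3/2}$. So the last $d_i$ is at most $C\sqrt\theta$, which proves (a).

(b) Apply (a) to $y/(1+\delta_1)$, with accuracy $\delta_1$ and the admissible pair $(c/k,w)$. Since $c/k\to\alpha$ as $c\to\infty$, for large $c$ we get $H'$ with
\[
\|y-\cG(H')\|_2\leq\tau+3\delta_1,\qquad\|H'\|_p^p\leq(1+\delta/2)k^{1-p/2}\psi_*^{p/2}.
\]
Use Lemma \ref{gordon}(b) to remove a part of the residual of norm at most $3\delta_1$. This adds at most $\lceil4c\rceil^{1-p/2}(6\delta_1)^p$ to the objective. It remains to take $\delta_1$ small, independently of $c$.
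\end{proof}

The convex decoder will provide the starting point of the algorithm. The next argument follows the pattern of \cite{ZDKS}.

\begin{lemma}\label{nuc}
Let $p=1$, $0\leq\tau\leq1$ and $\eta>0$. If $c/r$ is large enough, then w.h.p.\ every minimizer $X^*$ of \eqref{P} satisfies $\|X^*-X^\circ\|_F\leq\eta\sigma$.
\end{lemma}

\begin{proof}
For $w=1$ we have $\psi_*/\alpha\to1/4$ as $\alpha\to0$. So for any $\delta>0$ and large $c$, Lemma \ref{descent}(b) gives $H_0$ with $\cG(H_0)=g$ and $\|H_0\|_*\leq(1+\delta)\sqrt c/2$. The matrix $(1-\tau/\|g\|_2)_+H_0$ satisfies \eqref{feas}. By \eqref{cone}, $H=(X^*-X^\circ)/\sigma$ obeys
\[
\|H\|_*\leq(1-\tau+2\delta)\sqrt c/2+2\sqrt r\,\|H\|_F.
\]
Lemma \ref{gordon}(a) then gives $(1-o(1))\sqrt{1+\|H\|_F^2}\leq1+2\delta+4\sqrt{r/c}\,\|H\|_F$. Take $\delta$ and $r/c$ small.
\end{proof}

We turn to the lower bound. In the next three lemmas, $c>0$ and $k\geq1$ are arbitrary and unrelated. Fix $s_1,\dots,s_k>0$ and $\beta>0$. Put $S=\diag(s_1,\dots,s_k)$ and $u=\sum_js_j^2$. The functions
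\[
z_i(U,V)=\sqrt M\,\big(g-\cG(USV^\top)\big)_i\qquad(i\leq M)
\]
are independent Gaussian processes on $\cV\times\cV$ with covariance $1+\langle USV^\top,U'SV'^\top\rangle$. For a random variable $R\in[0,u]$, define
\begin{gather*}
\chi_R(t)=\int_t^u\PP(R\leq s)\,ds=u-t-\E(R-t)_+,\\
\Psi(R)=\frac1{\beta^{-1}+\chi_R(0)}+\int_0^u\frac{dt}{\beta^{-1}+\chi_R(t)}.
\end{gather*}

We recall some facts about Ruelle probability cascades \cite[Sections 2.3 and 4.2]{Pbook}. Let $0=x_0<x_1<\dots<x_L<x_{L+1}=1$. The cascade is a family of random probability weights $v_{\mathbf a}$ on the leaves $\mathbf a\in\mathbb N^L$ of a tree. Write $\mathbf a|\ell$ for the ancestor of $\mathbf a$ at depth $\ell$. Attach independent marks to the non-root vertices, identically distributed at each depth, and let $Y_{\mathbf a}$ be a fixed function $Y$ of the marks on the path to $\mathbf a$. Provided the recursion in (R1) is finite, the following hold.
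\begin{itemize}
\item[(R1)] $\E\log\sum_{\mathbf a}v_{\mathbf a}e^{Y_{\mathbf a}}$ is obtained by applying $Y\mapsto x_\ell^{-1}\log\E_\ell\, e^{x_\ell Y}$ for $\ell=L,\dots,1$. Here $\E_\ell$ integrates the mark at depth $\ell$.
\item[(R2)] The variance of $\log\sum_{\mathbf a}v_{\mathbf a}e^{Y_{\mathbf a}}$ is bounded in terms of the $x_\ell$ alone. Indeed, up to a constant factor, the sum is a ratio of two positive $x_1$-stable variables.
\item[(R3)] Two leaves drawn with weights proportional to $v_{\mathbf a}e^{Y_{\mathbf a}}$ have the same ancestor at depth $\ell$ with average probability $1-x_\ell$.
\end{itemize}

Given a random probability measure on $\cV\times\cV$, let $(U^l,V^l)_{l\geq1}$ be independent samples from it, and let $\langle\cdot\rangle$ denote the average over these samples. Put
\[
Q_{ll'}=\diag\big(U^{l\top}U^{l'},\,V^{l\top}V^{l'}\big),\qquad R_{ll'}=\langle U^lSV^{l\top},U^{l'}SV^{l'\top}\rangle.
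\]
Let $\mathcal C_1,\mathcal C_2,\dots$ list all finite products of functions $Q\mapsto\lambda^\top Q^{\circ j}\lambda$. Here $j\geq1$, the power is entrywise, and $\lambda\in\mathbb Q^{2k}$ has norm at most $1$. Each $\mathcal C_i(Q_{12})$ is the covariance of a Gaussian polynomial $h_i$ on $\cV\times\cV$, with constant variance $\mathcal C_i(I)\le1$.

\begin{lemma}[Panchenko]\label{pan}
Consider a sequence of such random measures for which the array $(Q_{ll'})$ converges in law. Suppose that the limit satisfies the Ghirlanda--Guerra identities
\begin{align}\label{GG}
m\,\E F\,\mathcal C_i(Q_{1,m+1})=\E F\cdot\E\,\mathcal C_i(Q_{12})+\sum_{l=2}^m\E F\,\mathcal C_i(Q_{1l})
\end{align}
for all $i,m$ and all continuous functions $F$ of $(Q_{ll'})_{l,l'\leq m}$.

\noindent{\rm(a)} The limit of $Q_{12}$ has the law of $\diag(\pi(y),\pi'(y))$, where $y$ is uniform on $[0,1]$, and $\pi,\pi'$ are positive semidefinite and nondecreasing in the semidefinite order.

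\noindent{\rm(b)} If $z$ is a copy of $z_1$ independent of the measure, then $\E\log\langle e^{-\beta z^2/2}\rangle\to-\Psi(R)/2$, where $R=\tr(S\pi(y)S\pi'(y))$.
\end{lemma}

\begin{proof}
The synchronization theorem (\cite{P1}; see also \cite[Section 5]{P2}) states that under \eqref{GG}, $Q_{12}$ is almost surely a nondecreasing positive semidefinite function of its trace. This is (a).

It follows that the limiting array $(R_{ll'})$ satisfies the scalar Ghirlanda--Guerra identities. Its law is therefore determined by the law of $R_{12}$ and depends continuously on it. If $R_{12}$ takes values $R_0<\dots<R_L$ with probabilities $x_{\ell+1}-x_\ell$, then its off-diagonal part is generated by a cascade \cite[Section 2.4]{Pbook}.

The moments of $\langle e^{-\beta z^2/2}\rangle\in(0,1]$ are expectations of bounded continuous functions of the array. Also $0\leq-\log\langle e^{-\beta z^2/2}\rangle\leq\beta\langle z^2\rangle/2$, which is bounded in $L^2$. So it suffices to check (b) for a cascade, with diagonal entries $u$. For $\zeta\sim\mathcal N(0,v)$ and $b>0$,
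\[
\frac1x\log\E\, e^{-x(z+\zeta)^2/(2b)}=-\frac{z^2}{2(b+xv)}-\frac12\int_0^v\frac{dt}{b+xt}.
\]
Start with $b=1/\beta$. Apply this formula with $(x,v)=(1,u-R_L)$, and then, by (R1), with $(x_\ell,R_\ell-R_{\ell-1})$ for $\ell=L,\dots,1$. Averaging over $z\sim\mathcal N(0,1+R_0)$ gives $-\Psi(R)/2$.
\end{proof}

\begin{lemma}\label{free}
Let $\mathcal Z_n=\int\exp(-\frac\beta2\sum_{i\leq M}z_i^2)\,dU\,dV$, where $dU$ and $dV$ are the uniform probability measures on $\cV$. Let $\xi\in[0,1]$ be a random variable, and let $\theta_1,\dots,\theta_k\in(0,1)$. Put
\[
R^*=\xi^2\sum_js_j^2\theta_j^2,\qquad\mathcal S=\sum_{j=1}^k\int_0^{\theta_j}\frac{dt}{\int_t^1\PP(\theta_j\xi\leq s)\,ds}.
\]
Then $\limsup_nn^{-1}\E\log\mathcal Z_n\leq\mathcal S-\frac c2\Psi(R^*)$, and $\operatorname{Var}\log\mathcal Z_n=O(n)$.
\end{lemma}

\begin{proof}
By continuity, we may assume that $\xi$ takes values $\xi_0\leq\dots\leq\xi_L$ with probabilities $x_{\ell+1}-x_\ell$. Define the diagonal matrices $q_\ell=\xi_\ell\diag(\theta_j)$, $q_{L+1}=I$, and
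\[
\chi_\ell=\sum_{i=\ell}^{L+1}x_i(q_i-q_{i-1})\quad(1\le\ell\le L+1),\qquad\Omega_\ell=I-\sum_{i=\ell}^L(x_{i+1}-x_i)q_i\quad(0\le\ell\le L).
\]
Summation by parts gives
\begin{align}\label{Omega}
\Omega_0=\chi_1,\qquad\Omega_\ell=\chi_\ell+x_\ell q_{\ell-1}=\chi_{\ell+1}+x_\ell q_\ell\quad(1\leq\ell\leq L).
\end{align}

Attach independent standard Gaussian $n\times k$ matrices $W,W'$ to each vertex of the tree, including the root. For $0\leq j\leq M$, positive definite $k\times k$ matrices $\Gamma_\ell,\Gamma_\ell'$, and real numbers $t_i$, define
\begin{align*}
\varphi_j=\log\sum_{\mathbf a}v_{\mathbf a}\int\exp\Big(&-\frac\beta2\sum_{i\leq j}z_i^2+\sum_{i\leq\log n}t_ih_i\\
&+\sqrt n\sum_{\ell=0}^L\big(\langle W_{\mathbf a|\ell}\Gamma_\ell^{1/2},U\rangle+\langle W'_{\mathbf a|\ell}\Gamma_\ell'^{1/2},V\rangle\big)\Big)\,dU\,dV .
\end{align*}
All sources of randomness here are independent. Let $F_j=\E\varphi_j$, and let $\langle\cdot\rangle_j$ be the corresponding Gibbs average. By Jensen's inequality,
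\begin{align}\label{incr}
F_{j+1}-F_j=\E\log\langle e^{-\beta z_{j+1}^2/2}\rangle_j\in[-\beta(1+u)/2,\,0].
\end{align}
Fix $\eta\in(0,1)$, and set
\[
\Pi=\frac n2\sum_{\ell=0}^L\tr\big((\Gamma_\ell+\Gamma_\ell')(\Omega_\ell+\eta I)\big)+\sum_{i\le\log n}(t_i-n^{1/3})^2,\qquad
\mathcal M_j=\sup_{\Gamma_\ell,\Gamma_\ell'\succeq\eta I,\ t}(F_j-\Pi).
\]
Adding independent centered Gaussian fields cannot decrease an expected logarithmic partition function. Choosing $\Gamma_\ell=\Gamma'_\ell=\eta I$ and $t_i=n^{1/3}$ therefore gives
\begin{align}\label{end}
\E\log\mathcal Z_n\leq\mathcal M_M+C\eta n,
\end{align}
with $C$ independent of $\eta$. We bound $\mathcal M_0$ and then each increment $\mathcal M_{j+1}-\mathcal M_j$.

\medskip\noindent\emph{Step 1: the initial value.}
For $h\in\R^{n\times k}$ and $P\succ0$ we have, uniformly,
\begin{align}\label{stiefel}
\log\int e^{\sqrt n\langle h,U\rangle}dU\leq\frac n2(\tr P-k-\log\det P)+\frac12\tr(hP^{-1}h^\top)+o(n)(1+\tr P).
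\end{align}
To see this, write a standard Gaussian $n\times k$ matrix in polar form as $\sqrt n\,UT$, with $U$ and $T$ independent. Condition on $\|T-I\|\leq n^{-1/4}$, which has probability $1-o(1)$. The conditional mean of $T$ is $b_nI$ with $b_n\to1$. By Jensen's inequality, the integral is at most $\E e^{\langle h,Y\rangle}$, where $Y=\sqrt n\,UT/b_n$. The density of $Y$ is at most $(2\pi e)^{-nk/2}e^{o(n)}$, and $Y^\top Y=n(I+o(1))$ on its support. Inserting the factor $\exp(\frac12\tr P(nI-Y^\top Y))$ and integrating over $\R^{n\times k}$ gives \eqref{stiefel}.

Choose $P_1=\chi_1^{-1}$, $P_{\ell+1}=P_\ell+x_\ell\Gamma_\ell$ and $P=P_{L+1}$. For $v\in\R^k$ and $\zeta\sim\mathcal N(0,\Gamma_\ell)$,
\[
\frac2{x_\ell}\log\E\exp\Big(\frac{x_\ell}2(v+\zeta)^\top P_{\ell+1}^{-1}(v+\zeta)\Big)=v^\top P_\ell^{-1}v+\frac1{x_\ell}\log\frac{\det P_{\ell+1}}{\det P_\ell}.
\]
When $j=0$ and $t=0$, the recursion (R1) is additive over $U$ and $V$. So $U$ contributes at most $\frac n2\mathcal I+o(n)(1+\tr P)$ to $F_0$, where
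\[
\mathcal I=\tr P-k-\log\det P+\sum_{\ell=1}^L\frac1{x_\ell}\log\frac{\det P_{\ell+1}}{\det P_\ell}+\tr(\Gamma_0\chi_1).
\]
Let $e_\ell=\tr(P_\ell\chi_\ell)-k-\log\det(P_\ell\chi_\ell)\geq0$, and note that $e_1=0$. Substituting $\Gamma_\ell=(P_{\ell+1}-P_\ell)/x_\ell$ and using \eqref{Omega}, we obtain
\begin{align*}
\mathcal I-\sum_{\ell=0}^L\tr(\Gamma_\ell\Omega_\ell)={}&\tr(\chi_1^{-1}q_0)+\sum_{\ell=1}^L\frac1{x_\ell}\log\frac{\det\chi_\ell}{\det\chi_{\ell+1}}\\
&+\log\det\chi_{L+1}-\sum_{\ell=2}^{L+1}\Big(\frac1{x_{\ell-1}}-\frac1{x_\ell}\Big)e_\ell .
\end{align*}
The first line on the right is $\mathcal S$ with the upper limits $\theta_j$ replaced by $\theta_j\xi_L$. The second line is nonpositive. So the whole expression is at most $\mathcal S$, and the same holds for $V$. By Jensen's inequality, the fields $h_i$ add at most $\sum_it_i^2/2$. Since $F_j\leq F_0$, for large $n$ we get
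\begin{align}\label{coercive}
F_j-\Pi\leq n\mathcal S+o(n)-\frac{\eta n}4\sum_\ell\tr(\Gamma_\ell+\Gamma'_\ell)+\sum_i\Big(\frac{t_i^2}2-(t_i-n^{1/3})^2\Big).
\end{align}
In particular $\mathcal M_0\leq n\mathcal S+o(n)$.

By \eqref{incr}, $\mathcal M_j\geq-Cn$. So \eqref{coercive} also shows that each supremum is attained, at matrices bounded uniformly in $n$ and $j$. At a maximizer, Gaussian integration by parts gives
\[
2(t_i-n^{1/3})=t_i\big(\mathcal C_i(I)-\E\langle\mathcal C_i(Q_{12})\rangle_j\big).
\]
The last factor lies in $[0,1]$, so $n^{1/3}\leq t_i\leq2n^{1/3}$.

\medskip\noindent\emph{Step 2: the identities \eqref{GG}.}
For bounded $\Gamma_\ell,\Gamma'_\ell$ and $|t_i|\leq3n^{1/3}$, we have $\operatorname{Var}\varphi_j=O(n)$. Indeed, conditionally on the $z_i$, the $h_i$ and the root matrices, the variance is $O(1)$ by (R2). For the variance of the conditional mean, apply the Efron--Stein inequality. Each $z_i$ contributes $O(1)$, since deleting it changes $\varphi_j$ by at most $\beta\langle z_i^2\rangle/2$, with an average independent of $z_i$. The root matrices and the $h_i$ contribute $O(n+\sum_it_i^2)$ by the Gaussian Poincar\'e inequality. The same argument gives $\operatorname{Var}\log\mathcal Z_n=O(n)$.

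Take any sequence $j=j_n<M$, and fix the parameters at a maximizer for $\mathcal M_{j+1}$. Write $\langle\cdot\rangle$ for $\langle\cdot\rangle_j$ at this point. Then
\begin{align}\label{incr2}
\mathcal M_{j+1}-\mathcal M_j\leq\E\log\langle e^{-\beta z_{j+1}^2/2}\rangle.
\end{align}
By \eqref{incr}, the same point maximizes $F_j-\Pi$ up to an additive constant.

Fix $i$, and put $b=2(t_i-n^{1/3})$ and $s=n^{1/4}$. Near-maximality gives $F_j(t_i\pm s)-F_j(t_i)\mp sb\leq s^2+C$. On the other hand,
\[
s\big\langle(\pm(h_i-b))_+\big\rangle\leq\log\big(1+\langle e^{\pm s(h_i-b)}\rangle\big)\leq\log2+\big(\varphi_j(t_i\pm s)-\varphi_j(t_i)\mp sb\big)_+ .
\]
With the variance bound, this yields $\E\langle|h_i-b|\rangle=O(n^{1/4})$. So for $F$ as in \eqref{GG},
\[
\E\langle Fh_i(U^1,V^1)\rangle-\E\langle F\rangle\,\E\langle h_i\rangle=O(n^{1/4}).
\]
By Gaussian integration by parts, the left side is $t_i$ times the difference of the two sides of \eqref{GG} at finite $n$. Since $t_i\geq n^{1/3}$, every subsequential limit satisfies \eqref{GG}. Pass to such a limit, and let $\pi,\pi',R$ be as in Lemma \ref{pan}.

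\medskip\noindent\emph{Step 3: comparison of $R$ with $R^*$.}
Let $v\in\R^k$ be a unit vector. In the field, replace $\Gamma_\ell^{1/2}$ by $\Gamma_\ell^{1/2}+\frac s2\Gamma_\ell^{-1/2}vv^\top$, with $s\geq0$. In law, this replaces $\Gamma_\ell$ by $\Gamma_\ell+(s+O(s^2/\eta))vv^\top\succeq\eta I$. The function $F_j$ is convex in $s$, and its derivative at $0$ is
\[
\frac n2\Big(1-\E\big\langle\mathbf 1_{\{\mathbf a^1|\ell=\mathbf a^2|\ell\}}\,v^\top U^{1\top}U^2v\big\rangle\Big).
\]
Near-maximality with $s=n^{-1/2}$ therefore gives
\[
\E\big\langle\mathbf 1_{\{\mathbf a^1|\ell=\mathbf a^2|\ell\}}\,v^\top U^{1\top}U^2v\big\rangle\geq v^\top(I-\Omega_\ell)v-\eta-o(1).
\]
By (R3), the event in the indicator has probability $1-x_\ell$. The limit of $v^\top U^{1\top}U^2v$ has quantile function $v^\top\pi v$. So the upper limit of the left side is at most $\int_{x_\ell}^1v^\top\pi v$. Writing $q(y)=q_\ell$ on $[x_\ell,x_{\ell+1})$, we get
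\begin{align}\label{tail}
\int_y^1\pi\succeq\int_y^1q-\eta I
\end{align}
for $y=x_0,\dots,x_{L+1}$. Between these points the left side is concave and the right side is affine, so \eqref{tail} holds for all $y$. It holds for $\pi'$ as well.

Integration by parts in \eqref{tail} gives $\int_0^1\tr((\pi-q)\omega)\geq-\eta\sup\tr\omega$ for every bounded, nondecreasing, positive semidefinite path $\omega$. Use this for $\pi$ with $\omega=\mathbf 1_{[y,1]}S\pi'S$, and then for $\pi'$ with $\omega=\mathbf 1_{[y,1]}SqS$. We obtain
\[
\int_y^1\tr(S\pi S\pi')\geq\int_y^1\tr(SqSq)-2\eta u\qquad(0\leq y\leq1).
\]
The two integrands are the quantile functions of $R$ and $R^*$. Subtracting $t(1-y)$ and maximizing over $y$ gives $\E(R-t)_+\geq\E(R^*-t)_+-2\eta u$. Thus $\chi_R\leq\chi_{R^*}+2\eta u$, and $\Psi(R)\geq\Psi(R^*)-C\eta$ with $C$ independent of $\eta$.

The sequence $j_n$ was arbitrary. So \eqref{incr2} and Lemma \ref{pan}(b) give
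\[
\limsup_n\max_{j<M}(\mathcal M_{j+1}-\mathcal M_j)\leq-\tfrac12\Psi(R^*)+C\eta.
\]
Sum over $j$, use Step 1 and \eqref{end}, and let $\eta\to0$.
\end{proof}

\begin{lemma}\label{zero}
Let $\tilde x\geq0$ be continuous and nondecreasing on $[0,1]$, and let $\tilde\nu,\Delta_1,\dots,\Delta_k>0$. Put
\[
f_j(q)=\Delta_j+\int_q^1\tilde x(y)\,dy,\qquad\tilde G(q)=\tilde\nu+2\sum_js_j^2\Delta_j+2u\int_q^1y\,\tilde x(y)\,dy .
\]
Then for every $\delta>0$, w.h.p.,
\[
\frac1{\tilde\nu}\min_{U,V\in\cV}\|g-\cG(USV^\top)\|_2^2\geq\frac1{\tilde G(0)}+\int_0^1\frac{2uq\,dq}{\tilde G}-\frac2c\sum_j\int_0^1\frac{dq}{f_j}-\delta .
\]
\end{lemma}

\begin{proof}
By scaling, assume $\tilde\nu=1$. Call the minimum $m_n$. By Lemma \ref{gordon}(a), w.h.p.\ the squared residual is $O(1)$-Lipschitz in $(U,V)$. By the volumetric covering bound, a ball of radius $1/\beta$ in $\cV\times\cV$ has measure at least $(C\beta)^{-2nk}$. So for $\beta\geq2$,
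\[
n^{-1}\log\mathcal Z_n\geq-\beta c\,m_n/2-C\log\beta,
\]
with $C$ independent of $\beta$. Lemma \ref{free} now gives, w.h.p.,
\[
m_n\geq\frac{\Psi(R^*)}\beta-\frac{2\mathcal S}{c\beta}-\frac{C\log\beta}\beta .
\]
For large $\beta$, choose $\theta_j=1-\Delta_j/\beta$, and $\PP(\xi\leq q)=\tilde x(q)/\beta$ for $0\le q<1$. Then
\[
\beta\int_{\theta_jq}^1\PP(\theta_j\xi\leq s)\,ds=\Delta_j+\theta_j\int_q^1\tilde x\longrightarrow f_j(q)\qquad(\beta\to\infty).
\]
With $u_\beta=\sum_js_j^2\theta_j^2$, we also have
\[
1+\beta\chi_{R^*}(u_\beta q^2)=1+\beta(u-u_\beta)+2u_\beta\int_q^1y\,\tilde x(y)\,dy\longrightarrow\tilde G(q).
\]
Both limits are uniform in $q$. The claim follows by taking $\beta$ large.
\end{proof}

It remains to optimize this bound over all spectra. In the notation of Lemma \ref{calc}(b), let $q$ be random with density $1/(Jf(q))$ on $[0,1]$, and put
\[
\kappa=\frac{f(1)B(w)}{A(w)},\qquad Y=\frac\kappa{f(q)}.
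\]
The function $f$ is decreasing, and $f(1)=D(w)/w$. So for every admissible pair, Lemma \ref{calc} gives
\begin{align}\label{Y}
0<Y\leq\frac{B(w)}{A(w)}\leq1,\qquad\E Y=\frac{\kappa A(w)}{Jf(1)^2}=\gamma .
\end{align}

\begin{lemma}\label{beta}
Let $(\alpha,w)$ be regular. For $b>-1$ put $\omega(b)=1-(1+b)^\gamma\,\E(1+bY)^{-1}$. Then $\omega\geq0$, and $\omega$ is bounded away from $0$ outside each neighborhood of $b=0$.
\end{lemma}

\begin{proof}
Let $Y'$ have the Beta$(\gamma,1-\gamma)$ distribution, with density proportional to $y^{\gamma-1}(1-y)^{-\gamma}$. Then $\E Y'=\gamma$, and Euler's integral gives $\E(1+bY')^{-1}=(1+b)^{-\gamma}$.

The variable $Y$ is supported on an interval with left endpoint $y_0=\kappa/f(0)>0$. Its density there is $1/(Jxy)$. By regularity, $x$ is nondecreasing as a function of $y$. So the ratio of the densities of $Y$ and $Y'$, which is proportional to $y^{-\gamma}(1-y)^\gamma/x$, is strictly decreasing on this interval. Hence the difference of the densities is positive on an interval $(y_0,y_1)$ and negative almost everywhere else in $(0,1)$.

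For $b\neq0$, the function $y\mapsto(1+by)^{-1}$ is strictly convex. After subtracting its chord through $y_0$ and $y_1$, it has the sign opposite to the difference of the densities. Since $\E Y=\E Y'$, we conclude that $\E(1+bY)^{-1}<\E(1+bY')^{-1}$. Thus $\omega(b)>0$ for $b\neq0$.

Finally, $\omega$ is continuous. It tends to $1$ as $b\to\infty$, because $Y\geq y_0$. It also tends to $1$ as $b\to-1$, because the density of $Y$ is bounded near $1$, so that $\E(1+bY)^{-1}$ grows at most logarithmically.
\end{proof}

Let $(p,\tau)$ be generated by a regular pair. For a nonzero matrix with positive singular values $s=(s_j)$, define
\[
\lambda=\frac{\|s\|_2^2}{\psi_*},\qquad\mu=\frac{\|s\|_p^p}{(c/\alpha)^{1-p/2}\psi_*^{p/2}},\qquad1+b_j=\frac{s_j^{p-2}\|s\|_2^2}{\|s\|_p^p},\qquad d=\sum_j\frac{s_j^p}{\|s\|_p^p}\,\omega(b_j),
\]
and
\begin{align}\label{Xi}
\Xi(s)=\gamma+(1-\gamma)\lambda-\mu^{1+\gamma}\lambda^{1-\gamma}(1-d).
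\end{align}

\begin{lemma}\label{key}
Fix $c,\delta,K_0>0$. There is $\delta'>0$ such that w.h.p.\ every $H$ with $\|H\|_p^p\leq K_0$ and $\|g-\cG(H)\|_2\leq\tau+\delta'$ is nonzero and satisfies $\Xi(s(H))\leq\delta$.
\end{lemma}

\begin{proof}
Since $\tau<1$ and $\|g\|_2\to1$, the matrix $H=0$ is excluded. Fix a finite sequence $s$ with $\|s\|_p^p\le K_0$ and $\Xi(s)>\delta$, and suppose first that $w<1$. Apply Lemma \ref{zero} with
\[
\tilde x=x/\lambda,\qquad\Delta_j=(f(1)+\kappa b_j)/\lambda,\qquad\tilde\nu=\nu.
\]
Here $\tilde x$ is nondecreasing by regularity, and $\Delta_j>0$ because $\kappa\leq f(1)$ and $b_j>-1$. Since $\sum_js_j^2b_j=0$, Lemma \ref{calc}(b) gives $\tilde G=G$ and $f_j=(f+\kappa b_j)/\lambda$.

The identity $(2-p)\gamma=p$ gives
\[
(1+b_j)^{-\gamma}=\frac{s_j^p}{\|s\|_p^p}\cdot\frac c\alpha\,\mu^{1+\gamma}\lambda^{-\gamma}.
\]
Therefore
\[
\frac2c\sum_j\int_0^1\frac{dq}{f_j}=\frac{2\lambda J}c\sum_j\E\frac1{1+b_jY}=\frac{2J}\alpha\,\mu^{1+\gamma}\lambda^{1-\gamma}(1-d).
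\]
Apart from its arbitrarily small error term, the lower bound in Lemma \ref{zero} is thus
\begin{align}\label{value}
\frac2\alpha+\frac{2J}\alpha(1-\gamma)\lambda-\frac{2J}\alpha\mu^{1+\gamma}\lambda^{1-\gamma}(1-d)=\frac2\alpha(1-\gamma J)+\frac{2J}\alpha\,\Xi(s).
\end{align}
The first term on the right is $\tau^2/\nu$. So w.h.p.\ every matrix with singular values $s$ has squared residual at least $\tau^2+\nu J\delta/\alpha$.

If $w=1$, then $\tau=\nu=0$ and the first term on the right of \eqref{value} vanishes. In this case use a small $\tilde\nu>0$, so that $\tilde G=G+\tilde\nu$. This changes \eqref{value} by $O(\tilde\nu)$, uniformly in $s$, because $G\geq G(1)>0$ and $\lambda$ is bounded.

In both cases there is $\delta'>0$, independent of $s$, such that w.h.p.\ every matrix with singular values $s$ has residual at least $\tau+3\delta'$.

To make this uniform, note that a nonincreasing sequence with $\|s\|_p^p\leq K_0$ has $s_j\leq(K_0/j)^{1/p}$. Since $p<1$, the set of finite sequences with $\|s\|_p^p\le K_0$ and $\Xi(s)>\delta$ is totally bounded in $l_1$. By Lemma \ref{gordon}(a), changing the singular values of $H$ from $s$ to $s'$ changes its residual by at most $C\|s-s'\|_1$. A union bound over a finite $(\delta'/C)$-net of this set completes the proof.
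\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
We have $(tD/N)'=P/N^2$, where
\[
P=1-\tfrac94\alpha t^2+2\alpha t^3-\tfrac18\alpha^2t^6 .
\]
This is concave in $\alpha$. It equals $1$ at $\alpha=0$, and $(1-t)^3(1+3t+\frac32t^2+\frac12t^3)\geq0$ at $\alpha=2$. This proves the first claim.

Next, $\partial_\alpha\log(N/D^2)=(2/D-1/N-1)/\alpha$. This is nonnegative. It is nondecreasing in $t$, since $2|D'|\geq|N'|$ and $D\leq N$. So the mean of $t$ under the density proportional to $N/D^2$ is nondecreasing in $\alpha$. By \eqref{gamma}, for fixed $w$ the number $\gamma$ is strictly decreasing in $\alpha$. It tends to $1$ as $\alpha\to0$. It tends to $0$ at the other end of the admissible interval, because $B(w)/D(w)\to0$ if $w<1$, and $J\to\infty$ if $w=1$.

For a given $p$, the equation $\gamma=p/(2-p)$ thus defines a continuous function $\alpha(w)$ on $(0,1]$. Along this curve, $\tau=\sqrt{\rho(w)}$ vanishes exactly at $w=1$. It tends to $1$ as $w\to0$, because $\alpha w^2<4w\to0$. So every $\tau\in[0,1)$ is generated. Since $\alpha(1)<2$, all small $\tau$ are generated by regular pairs.

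If $p\geq8/9$, then $\gamma\geq4/5$. By \eqref{Y}, $B(w)\geq\frac45A(w)$, that is, $\alpha w(5-3w)\leq4$. For $w\geq2/3$ this gives $\alpha\leq2$. For $t\leq w<2/3$ it gives $\alpha t\leq4/(5-3t)$, and hence
\[
(5-3t)P\geq5-12t+8t^2-\frac{2t^4}{5-3t}\geq\frac12-\frac23\Big(\frac23\Big)^4>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{sat}]
Part (ii) is Lemma \ref{descent}(a), applied to $g/\|g\|_2$, since $\|g\|_2\to1$. For (i), let $H\ne0$ have rank at most $k=c/\alpha$. H\"older's inequality gives $\mu\leq\lambda^{p/2}$, that is, $\mu^{1+\gamma}\leq\lambda^\gamma$. Since $d\geq0$, we get $\Xi\geq\gamma(1-\lambda)\geq\gamma\eta/\psi_*$. Now apply Lemma \ref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We choose $\delta$ small and then $c_0$ large. In this proof $C$ depends only on $\alpha$ and $w$. Lemma \ref{descent}(b) with $y=g$, together with \eqref{feas}, gives
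\begin{align}\label{upper}
\OPT\leq\|X^\circ\|_p^p+(1+\delta)\sigma^pK.
\end{align}
Let $X^*=X^\circ+\sigma H$ be any feasible matrix with
\begin{align}\label{good}
\|X^*\|_p^p\leq\|X^\circ\|_p^p+(1+2\delta)\sigma^pK.
\end{align}
By \eqref{upper}, this includes all the matrices in (ii).

We first bound $\|H\|_F$. By \eqref{cone},
\begin{align}\label{Hp}
\|H\|_p^p\leq(1+2\delta)K+2r^{1-p/2}\|H\|_F^p.
\end{align}
H\"older's inequality gives $\|H\|_*\leq(\|H\|_p^p)^{1/(2-p)}\|H\|_F^{1-\gamma}$. So Lemma \ref{gordon}(a) yields
\[
(1-o(1))\|H\|_F\leq\tau+C\|H\|_F^{1-\gamma}+C\sqrt{r/c}\,\|H\|_F .
\]
For large $c_0$, this forces $\|H\|_F\leq C$. The last term of \eqref{Hp} is then at most $\delta K$, and $\mu\leq1+4\delta$. By Lemma \ref{key}, $\Xi(s(H))\leq\delta$.

For the rest of the proof, $o(1)$ denotes quantities which tend to $0$, uniformly in $H$, as $\delta\to0$ and $c_0\to\infty$. From \eqref{Xi},
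\[
\gamma+(1-\gamma)\lambda-(1+4\delta)^{1+\gamma}\lambda^{1-\gamma}\leq\delta.
\]
The inequality $\gamma+(1-\gamma)\lambda\geq\lambda^{1-\gamma}$ is strict unless $\lambda=1$. So $\lambda=1+o(1)$. Returning to \eqref{Xi}, we get $\mu=1+o(1)$ and $d=o(1)$. In particular, \eqref{cone} gives $\|X^*\|_p^p\geq\|X^\circ\|_p^p+(1-o(1))\sigma^pK$. With \eqref{upper}, this proves (i).

We can write $1+b_j=(s_j/\bar s)^{p-2}$, where
\[
\bar s=(\lambda/\mu)^{1/(2-p)}\sqrt{\alpha\psi_*/c}=(1+o(1))\sqrt{\psi_*/k}.
\]
By Lemma \ref{beta} and $d=o(1)$, indices with $s_j=(1+o(1))\bar s$ carry a fraction $1-o(1)$ of $\|H\|_p^p=(1+o(1))k\bar s^p$. So there are $(1+o(1))k$ such indices. They contribute $(1+o(1))\psi_*$ to $\|H\|_F^2=\lambda\psi_*$, and the other indices therefore contribute $o(1)$. Sorting two sequences does not increase their $l_2$ distance, so \eqref{spec} follows.

Next, $X^*-X=\sigma H-\epsilon^2X^\circ$, and
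\[
|\langle H,X^\circ\rangle|\leq\|H_{[r]}\|_F\|X^\circ\|_F=o(1)\|X^\circ\|_F,
\]
because $r/k=o(1)$. Expanding the square gives \eqref{err}. This proves (ii).

For (iii), solve the nuclear norm problem with relative tolerance $1$. Let $\tilde X=X^\circ+\sigma\tilde H$ be a best rank-$r$ approximation of the solution. Truncation at most doubles the distance to $X^\circ$. So by Lemma \ref{nuc}, $\|\tilde H\|_F$ is as small as we wish when $c_0$ is large. Also $\rank(\tilde H)\leq2r$. By Lemma \ref{gordon}(a), the observable vector
\[
y=\frac{\hat y-\hat\cA(\tilde X)}{\sigma\sqrt{1+\epsilon^2}}=g-\cG(\tilde H)
\]
has norm at most $1+\delta_1$. Lemma \ref{descent}(b) holds for all such vectors simultaneously, so it applies to $y$ and produces a matrix $H'$. The output $\tilde X+\sigma H'$ is feasible, and
\[
\|\tilde X+\sigma H'\|_p^p\leq\|X^\circ\|_p^p+\sigma^p(2r)^{1-p/2}+(1+\delta)\sigma^pK .
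\]
For large $c_0$ it satisfies \eqref{good}. All the conclusions above therefore apply to it, and its objective value is $\OPT+o(1)\sigma^pK$.
\end{proof}

\section{Algorithm and numerical values}

The algorithm in Theorem \ref{main}(iii) has three stages.
\begin{enumerate}
\item Solve the nuclear norm problem with tolerance equal to the noise level, and truncate the solution to rank $r$.
\item Fit the remaining residual by a matrix with $k=\lceil c/\alpha\rceil$ equal singular values. Grow this matrix from zero by the steps \eqref{step}, each along a random direction near the top of the spectrum of $\mathcal Q$.
\item Restore exact feasibility by one least-norm correction on $\lceil4c\rceil$ rows.
\end{enumerate}

The table evaluates \eqref{closed}, the case $\tau=0$, to two decimals. These are values of the formulas, not simulations. At $\alpha=1$ the integrals give $J=\frac{34}{27}+\frac{16}{81}\log2$ and $\psi_*=2^{4/3}e^{-2}$.
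\begin{center}
\begin{tabular}{l|ccccc}
$\alpha$&$\to0$&$0.5$&$1$&$1.5$&$\to2$\\\hline
exponent $p$&$\to1$&$0.93$&$0.83$&$0.69$&$\to0$\\
noise amplification $\psi_*$&$\to0$&$0.14$&$0.34$&$0.65$&$\to1.45$
\end{tabular}
\end{center}
As $p$ decreases, the minimizer absorbs the perturbation into fewer and larger singular values. In the limit $p\to0$ it uses about $c/2$ of them, which is the least number allowed by counting dimensions.

\section{Conclusion}

We have determined the optimal value, the error and the error spectrum of completely perturbed Schatten $p$-minimization in the Gaussian model, and shown that a polynomial-time algorithm attains all three asymptotically. The same proof gives the sharp threshold for fitting random equations at any fixed rank.

The results have three limitations. They concern square matrices and Gaussian data. Theorem \ref{main} is exact only as $c/r\to\infty$, so it does not describe the neighborhood of the recovery threshold. Finally, the regularity condition can fail, for example at $(\alpha,w)=(4,1/2)$. For such pairs, Lemma \ref{descent} still bounds the optimal value from above, but we have no matching lower bound.

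\end{document}
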